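# Sequential Information Elicitation for Decision Making: A Characterization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision maker asks experts, one after another and in public, to forecast the consequences of each of his actions. He then takes one action, observes its outcome, and pays them. Chen and Kash characterized the payments that keep a single expert honest. We give the characterization for any number of risk-neutral Bayesian experts who speak in a fixed order, possibly repeatedly, and anticipate their influence on later reports. The decision and the payments may be arbitrary functions of all the reports.

For forecasts with positive entries, honesty is an equilibrium under every generic finite information structure if and only if each expert's expected payment is a sum of ordinary proper scores. There is one score for her first report and one for every report after it, and their expected score functions are fixed before she first speaks. The same form is forced even if honesty is required only in an arbitrarily small neighborhood of the conditionally independent structures.

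Two consequences concern $T$ experts who each speak once. First, Hanson's market scoring rules are, in expectation, the only such mechanisms that pay nothing for repeating the current forecast and whose total payment ignores all forecasts but the last. Second, if the decision maker follows the last forecast but tries each other action with a small probability $\epsilon$, then a fixed average reward for a given piece of useful news requires stakes of order $\min\{T,1/\epsilon\}$, and this is tight.

**Categories and Subject Descriptors:** J.4 [Computer Applications]: Social and Behavioral Sciences—Economics

**General Terms:** Economics, Theory

**Keywords:** Decision Markets, Proper Scoring Rules, Market Scoring Rules, Robust Mechanism Design

## 1. INTRODUCTION

The knowledge needed for a decision is rarely held by one person. Decision markets [12] are meant to pool it: experts take turns revising a public forecast of what each action would achieve, and the decision maker acts on the result. The forecast therefore determines which of its own claims will be tested.

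For one expert, Chen and Kash [4] found every proper scoring rule for every decision rule. They also explained why several experts pose a different problem: an expert's payoff now depends on reports that have not yet been made. Later work has answered questions about particular payment formats, chiefly a shared scoring rule. Many other designs are conceivable. One could grade a forecast against later forecasts, settle unchosen actions at their closing prices, discount late trades, or let the decision depend on the whole trading history. An analysis of shared scoring rules cannot say whether any of these works.

*We characterize all mechanisms for which honest, public, sequential forecasting is an equilibrium across generic information structures, for every decision rule and every fixed order of speakers.* We assume nothing about the form of the payments, not even measurability. The result is that an expert can be paid proper scores for her own reports and for those of her successors, that these scores must be added, and that nothing else is possible. It plays the role for sequential forecasting that the uniqueness of Groves mechanisms [11] plays for efficient allocation.

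The conclusion does not rest on exotic information structures. A designer who knows that signals are conditionally independent, up to an arbitrarily small multiplicative error, has exactly the same mechanisms available as one who knows nothing. Our results do concern exact equilibrium, risk-neutral experts with a common prior, and mechanisms that receive only forecasts.

Section 2 reviews earlier work, Section 3 sets up the model, and Section 4 proves the characterization. Section 5 treats mechanisms that pay nothing for repeating the current forecast, and derives the market scoring rule from incentives. Section 6 treats decisions based on the final forecast and finds the stakes they require. Section 7 discusses the assumptions, and Section 8 concludes.

## 2. BACKGROUND AND RELATED WORK

Proper scoring rules correspond to convex functions and their subgradients [10, 20]. Othman and Sandholm [18] introduced the version of the problem in which a report $P$, with one outcome distribution per action, also determines a distribution $D(P)$ over actions. For reports with positive entries, the single-expert solution reads as follows, where $:$ is the Frobenius inner product.

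**Theorem 2.1 (Chen and Kash [4]).** *A scoring rule $S$ is proper for $D$ exactly when there are a convex function $G$ and subgradients $g(P)$ such that row $i$ of $g(P)$ vanishes when $D_i(P)=0$, and otherwise*
$$S_{i,o}(P)=G(P)-g(P):P+\frac{g_{i,o}(P)}{D_i(P)}.$$

A market scoring rule [13] pays each expert the score of her report minus the score of the previous one. Othman and Sandholm showed that such markets can be manipulated when the decision maker takes the apparently best action.

The work nearest to ours is by Chen, Kash, Ruberry, and Shnayder [5, 6]. They repair the market by dividing scores by the probability of the chosen action, and show that strictly proper markets built from a shared scoring rule need a decision rule with full support. Wang and Pfeiffer [21] note that zero-mean lotteries over the action can be added. For ordinary prediction markets, Frongillo and Waggoner [9] derive market scoring rules from myopic incentive compatibility and path independence, assuming that each contract is determined when the trade is made. We assume neither a shared rule nor independence from later reports. In Section 5 these are conclusions.

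The ingredients of our characterization are known to be sufficient in related models. Conitzer [3] and Ban [1] study paying everyone the score of the final forecast. Oesterheld and Conitzer [17] show that eliciting recommendations, from one expert or several, requires giving them shares in the principal's project. Our Theorem 6.1 is a counterpart for sequential forecasts. Hudson [14] obtains deterministic decisions from competing experts who all know the true probabilities. Chen et al. [7] and Ban [1] study bluffing by repeat traders under particular signal distributions. Chambers and Lambert [2] elicit one expert's evolving beliefs using richer reports, which include beliefs about her future beliefs.

Two ideas in our argument have precedents. Requiring incentives to survive small changes in beliefs is the theme of locally robust implementation [15]. The first two steps in the proof of Lemma 4.3 are a local version of the characterization of scoring rules for means [8, 20], which we prove in the form we need.

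## 3. OUR MODEL

There are $n$ actions and $m\ge2$ outcomes. A *forecast* is an $n\times m$ matrix with positive entries whose rows sum to one. The set $\mathcal P$ of forecasts is open and convex in an affine space of dimension $d=n(m-1)$. Topology, measure, and affine spans refer to this space.

Let $\mathcal L$ be the set of affine functions on $\mathcal P$, and write $s[X]$ for the value of $s\in\mathcal L$ at $X$. We say that $s$ *supports* a convex function $G$ at $P$ if $s\le G$ and $s[P]=G(P)$. Then $s[X]=G(P)+g:(X-P)$ for a subgradient $g$, which we normalize to have zero row sums. A *score* is a map $s:\mathcal P\to\mathcal L$ such that, for one convex $G$, each $s(Q)$ supports $G$ at $Q$. This is an ordinary proper scoring rule written in terms of expected payments.

We use standard facts about finite convex functions on open sets [19]. They are continuous and differentiable almost everywhere. Their subgradients are locally bounded and have a closed graph. In one dimension, they are integrals of any selection of their subgradients.

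**Mechanisms.** There is a public initial forecast $P^0$, followed by $T$ turns. Each turn is assigned in advance to an expert, who may have several turns. At turn $t$ the speaker observes the earlier reports and a private signal $z_t$, and announces $P^t\in\mathcal P$. We call $\mathbf P=(P^1,\dots,P^T)$ the *record*.

The decision maker takes action $i$ with probability $D_i(\mathbf P)$. If outcome $o$ follows, expert $e$ receives $S^e_{i,o}(\mathbf P)\in\mathbb R$. The functions $D$ and $S$ are arbitrary. Each expert maximizes her expected payment, which is described by the affine function
$$W^e(\mathbf P)[X]=\sum_{i,o}D_i(\mathbf P)\,X_{i,o}\,S^e_{i,o}(\mathbf P)$$
of the true probabilities $X$.

**Information.** An *information structure* consists of finite signal sets $Z_1,\dots,Z_T$, a strictly positive distribution $\mu$ on their product $Z$, and a map $\pi:Z\to\mathcal P$ with mean $P^0$. The entry $\pi(z)_{i,o}$ is the probability of outcome $o$ when the signals are $z$ and action $i$ is taken. The experts know the structure, but $D$ and $S$ cannot depend on it.

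We picture a structure as a tree. Its nodes are the prefixes $z_{\le t}$, labelled by $M(z_{\le t})=\mathbb E[\pi\mid z_{\le t}]$. Conversely, positive transition probabilities on this tree, together with labels that form a martingale starting at $P^0$, define a structure.

**Definition 3.1.** *A structure is* revealing *if siblings always have distinct labels.*

For fixed signal sets, the revealing structures form an open dense set. This is what we mean by generic.

An expert is *honest* if she reports the expectation of $\pi$ given the earlier reports and her own signals. In a revealing structure honest reports identify the signals, so the report at turn $t$ is $M(z_{\le t})$.

**Definition 3.2.** *A pair $(D,S)$ is* proper on *a structure if honest reporting, extended in some way to histories that it never produces, is a Bayes–Nash equilibrium.*

The designer may know something about the structure. We describe that knowledge by a class of structures.

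**Definition 3.3.** *A class $\mathcal I$ is* rich *if it has the following properties.*

- *(R1) For each choice of signal sets, its members form an open set of structures.*
- *(R2) It is closed under appending to any signal an independent, finitely valued random variable that does not affect $\pi$.*
- *(R3) Every record is the sequence of labels along some path in some member.*

The class of all structures is rich, but so are much smaller ones. Call a structure *conditionally independent* if its signals are independent given a hidden vector $\theta$ that lists the outcome of each action. For $\eta>0$, let $\mathcal I_\eta$ contain the structures whose entries $\mu(z)$ and $\pi(z)_{i,o}$ differ from those of a conditionally independent structure by factors less than $1+\eta$.

This class clearly satisfies (R1) and (R2). For (R3), draw the $\theta_i$ independently from the rows of $P^0$, and use binary signals with
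$$\Pr(z_t=1\mid\theta)=c\prod_i P^t_{i,\theta_i}\big/P^{t-1}_{i,\theta_i}$$
for a small $c>0$. By Bayes' rule, the path $(1,\dots,1)$ has labels $P^1,\dots,P^T$.

## 4. CHARACTERIZING PROPER SEQUENTIAL MECHANISMS

**Theorem 4.1.** *Let $(D,S)$ be any pair and $\mathcal I$ any rich class. The following are equivalent.*

*(a) The pair is proper on every revealing member of $\mathcal I$.*

*(b) The pair is proper on every revealing structure.*

*(c) For each expert $e$, with first turn $t$,*
$$W^e(\mathbf P)=\sum_{\tau=t}^{T}s_\tau ,\tag{1}$$
*where $s_\tau\in\mathcal L$ supports a convex function $G_\tau:\mathcal P\to\mathbb R$ at $P^\tau$. Given $e$, the function $G_\tau$ depends only on $P^1,\dots,P^{t-1}$, and $s_\tau$ depends only on $P^1,\dots,P^\tau$.*

We call a pair *proper* if it meets these conditions. Where $G_\tau$ is differentiable, $s_\tau$ is determined by $G_\tau$ and $P^\tau$. The reports $P^t,\dots,P^{\tau-1}$ can thus affect it only by selecting a subgradient at a kink.

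Condition (c) also describes the realized payments. Let $g_\tau$ be the subgradient of $s_\tau$, and let $g=\sum_\tau g_\tau$. Comparing coefficients shows that (1) is equivalent to two requirements. Row $i$ of $g$ vanishes whenever $D_i(\mathbf P)=0$, and for every other action
$$S^e_{i,o}(\mathbf P)=\sum_{\tau=t}^T\big(G_\tau(P^\tau)-g_\tau:P^\tau\big)+\frac{g_{i,o}}{D_i(\mathbf P)}+c_i(\mathbf P),\tag{2}$$
where $\sum_iD_i(\mathbf P)c_i(\mathbf P)=0$. When $T=1$ this is Theorem 2.1, with the terms $c_i$ accounting for our normalization of subgradients.

**Proof that (c) implies (b).** Extend the honest strategies by arbitrary pure choices. Let $e$ use any strategy, and condition on her random choices. Then $P^\tau$ and $s_\tau$ are functions of $z_{\le\tau}$. The functions $G_\tau$ are the same as under honest play, since they are fixed before she moves. Hence
$$\mathbb E\,s_\tau[\pi(z)]=\mathbb E\,s_\tau[M(z_{\le\tau})]\le\mathbb E\,G_\tau(M(z_{\le\tau})).$$
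In a revealing structure, honesty attains equality for every $\tau$. $\square$

Clearly (b) implies (a), so it remains to derive (c) from (a). The idea is that an expert can have two signals that give her almost the same forecast but affect her successors differently. We show that the direct cost of exchanging them is governed by a proper score, and so is almost zero. She can therefore shift later reports slightly at almost no cost. This forces the rest of her payment to be proper for those reports, and we repeat the argument.

Fix an expert $e$, her first turn $t$, and earlier reports $h\in\mathcal P^{t-1}$. Put $r=T-t$ and
$$w(y_0,\dots,y_r)=W^e(h,y_0,\dots,y_r).$$
A *box* is a product $U_0\times\dots\times U_r$ of nonempty open convex subsets of $\mathcal P$. A *decomposition* of $w$ over a box is a representation
$$w(y)=\sum_{j=0}^r s_j(y_0,\dots,y_j),$$
where $s_j(y_0,\dots,y_j)$ supports a fixed convex function $G_j:U_j\to\mathbb R$ at $y_j$. We must find a decomposition over $\mathcal P^{r+1}$.

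### 4.1 Local Deviations

A *frame* of depth $r$ is a finite rooted tree with all leaves at depth $r$. It carries reference labels in $\mathcal P$ and positive reference transition probabilities under which those labels form a martingale. At each internal node, we require the children's labels to affinely span the whole space, even after any one child is deleted. Reference labels need not be distinct.

We always take $\delta>0$ smaller than every reference probability and than the distance of every reference label from the boundary of $\mathcal P$. A *$\delta$-labelling* moves each label by less than $\delta$ and gives siblings distinct labels. A *$\delta$-model* $b=(M,p)$ is a $\delta$-labelling $M$ with transition probabilities $p$, each less than $\delta$ from its reference value, under which $M$ is a martingale.

**Lemma 4.1.** *For each frame and each $\delta$ there is $\gamma\in(0,\delta)$ with the following property. If the labels of a node and its children move by less than $\gamma$, then the node's label is an average of its children's labels with weights less than $\delta$ from the reference weights. In particular, every $\gamma$-labelling belongs to a $\delta$-model.*

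**Proof.** Use affine coordinates. Let $P$ be the node's label, $y_k$ the children's labels, $\lambda^*$ the reference weights, and $A$ the matrix with columns $(1,y_k)$. Near the reference labels $A$ has full row rank. The vector
$$\lambda=\lambda^*+A^\top(AA^\top)^{-1}\big((1,P)-A\lambda^*\big)$$
solves $A\lambda=(1,P)$. It is continuous in the labels and equals $\lambda^*$ at their reference values. There are only finitely many nodes. $\square$

For a model $b=(M,p)$ and a labelling $L$, draw a path $\nu_0,\dots,\nu_r$ according to $p$ and define
$$V_w(b,L)=\mathbb E\;w\big(L(\nu_0),\dots,L(\nu_r)\big)[M(\nu_r)],\qquad V_w(b)=V_w(b,M).$$
This is the expected payment when the truth follows $b$ and the reports follow $L$. We call $w$ *$\delta$-proper* on the frame if $V_w(b)\ge V_w(b,L)$ for every $\delta$-model $b$ and every $\delta$-labelling $L$ whose root label differs from that of $b$.

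**Lemma 4.2.** *Suppose (a) holds. For each $x\in\mathcal P^{r+1}$, there are a frame $F$ having a path with reference labels $x$, and a $\delta$, such that $w$ is $\delta$-proper on $F$.*

**Proof.** By (R3), some member of $\mathcal I$ has a path labelled $(h,x)$. Let $E_1,\dots,E_d$ be a basis of the matrices with zero row sums. Append to every signal $z_\tau$ an independent variable $\xi_\tau$, uniform on $\{0,\pm E_1,\dots,\pm E_d\}$. Then replace $\pi$ by $\pi+\alpha\sum_\tau\xi_\tau$. For small $\alpha>0$ the result is in $\mathcal I$, by (R2) and (R1).

The labels at depth $\tau$ have moved by $\alpha(\xi_1+\dots+\xi_\tau)$. The whole tree is therefore a frame, and it still has a path labelled $(h,x)$. Finally, append a fair coin to the signal at turn $t$. The depth-$t$ node of our path becomes two siblings $a$ and $a'$ with identical subtrees. Let $F$ be that subtree.

Take a $\delta$-model $b$ and a $\delta$-labelling $L$ of $F$ with different root labels, and modify the structure as follows.

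- Put $b$ on the subtree of $a$, and $L$ on the subtree of $a'$.
- Keep the labels $P^0,h$ of their ancestors.
- Move the remaining labels by less than $\delta$ so that all siblings have distinct labels.
- Restore the martingale property outside the subtree of $a$ using Lemma 4.1.

The new structure is revealing. As $\delta\to0$ it approaches the old one uniformly in $b$ and $L$, so for small $\delta$ it lies in $\mathcal I$.

On reaching $a$, the expert can behave from then on as if she had reached $a'$. Every signal profile has positive probability, so the others see nothing inconsistent with honest play. The reports then follow $L$ while the truth follows $b$. Since this deviation is unprofitable, $V_w(b)\ge V_w(b,L)$. $\square$

### 4.2 Separating the Reports

We state the central lemma for a family of functions. This is what prevents the later convex functions from depending on the expert's own report.

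**Lemma 4.3.** *Let $F$ be a frame of depth $r$. Let $\mathcal W$ be a nonempty family of functions $\mathcal P^{r+1}\to\mathcal L$ that are $\delta$-proper on $F$, and suppose that for each $\delta$-model $b$ the value $V_w(b)$ is the same for all $w\in\mathcal W$. Then the reference labels of any path lie in a box over which all members of $\mathcal W$ have decompositions with the same functions $G_0,\dots,G_r$.*

**Proof.** We use induction on $r$. If $r=0$, put $G_0(P)=w(P)[P]$ on the $\delta$-ball. This does not depend on $w$, and $w(Q)[P]\le G_0(P)$ throughout the ball. So $G_0$ is a maximum of affine functions, and $w(Q)$ supports it at $Q$.

Now let $r\ge1$, and let $F_1,\dots,F_K$ be the subframes rooted at the root's children. Take $\gamma$ from Lemma 4.1, small enough that the spanning condition survives moving labels by less than $\gamma$. Let $U_0$ be the $\gamma$-ball around the root's label. Apply Lemma 4.1 again, with $\gamma$ in place of $\delta$, to obtain $\gamma'<\gamma$.

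A *branch* at $k$ is a $\gamma$-model $b_k$ of $F_k$, and we write $y_k$ for its root label. A tuple $(b_1,\dots,b_K)$ is *admissible* if the $y_k$ are distinct. Branches exist with any root label in the $\gamma'$-ball, so we can always choose one that avoids finitely many labels. For $w\in\mathcal W$ and $Q\in U_0$, put
$$v_k(w,Q)=V_{w(Q,\cdot)}(b_k).$$

*Step 1: affine dependencies.* Fix an admissible tuple. Let $\Lambda$ be the set of probability vectors $\lambda$ that are less than $\delta$ from the root's reference weights in each coordinate and satisfy $P(\lambda):=\sum_k\lambda_ky_k\in U_0$. This set is convex and relatively open, and $P(\Lambda)=U_0$.

Each $\lambda\in\Lambda$ joins the branches into a $\delta$-model of $F$. Its value $\Phi(\lambda)$ does not depend on $w$. Changing only the root label gives
$$\Phi(\lambda)=\lambda\cdot v(w,P(\lambda))\ \ge\ \lambda\cdot v(w,Q)\qquad(Q\in U_0).\tag{3}$$
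Thus $\Phi$ is convex, and $v(w,P(\lambda))$ is a subgradient at $\lambda$.

Suppose $\sum_k\kappa_k=0$ and $\sum_k\kappa_ky_k=0$. We claim that $\kappa\cdot v(w,Q)$ depends on neither $w$ nor $Q$. Moving $\lambda$ along $\kappa$ leaves $P(\lambda)$ unchanged, so for small $\alpha>0$,
$$\Phi(\lambda+\alpha\kappa)-\Phi(\lambda)=\alpha\,\kappa\cdot v(w,P(\lambda)).\tag{4}$$
This proves independence of $w$.

Next take $\lambda^0,\lambda^1\in\Lambda$, let $\lambda^\theta=(1-\theta)\lambda^0+\theta\lambda^1$, and choose $\alpha>0$ so that this segment stays in $\Lambda$ when shifted by $\alpha\kappa$. At every $\theta$, the convex functions $\theta\mapsto\Phi(\lambda^\theta)$ and $\theta\mapsto\Phi(\lambda^\theta+\alpha\kappa)$ share the subgradient $(\lambda^1-\lambda^0)\cdot v(w,P(\lambda^\theta))$. Their increments over $[0,1]$ are therefore equal. Hence the left side of (4) is the same at $\lambda^0$ and $\lambda^1$, which proves the claim.

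*Step 2: the first score.* Fix $w_0\in\mathcal W$ and $Q_0\in U_0$, and let $C_k=C_k(b_k)=v_k(w_0,Q_0)$. By Step 1, the vector $v(w,Q)-C$ is orthogonal to the kernel of the matrix with columns $(1,y_k)$, so it lies in the row space. That is, for some $s\in\mathcal L$,
$$v_k(w,Q)=s[y_k]+C_k(b_k)\qquad\text{for all }k.\tag{5}$$

Any $K-1$ of these equations determine $s$. Replacing one branch, while keeping the tuple admissible, therefore leaves $s$ unchanged. Any two admissible tuples are connected by such replacements, by way of a third tuple whose root labels avoid those of both. So $s=s_{w,Q}$ depends only on $w$ and $Q$, and (5) holds for every branch.

Substituting (5) into (3) gives $\Phi(\lambda)=s_{w,P}[P]+\lambda\cdot C$, where $P=P(\lambda)$. Hence $G_0(P):=s_{w,P}[P]$ does not depend on $w$. The inequality in (3) becomes $s_{w,Q}[P]\le G_0(P)$. So $G_0$ is convex on $U_0$, and $s_{w,Q}$ supports it at $Q$.

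*Step 3: the remainder is proper.* Let the given path enter $F_k$, and define
$$w_Q=w(Q,\cdot)-s_{w,Q}.$$
The leaf labels of a branch $b_k$ have mean $y_k$. Thus (5) gives $V_{w_Q}(b_k)=C_k(b_k)$, for all $w$ and $Q$.

Take a $\gamma'$-model $b_k$ and a $\gamma'$-labelling $L_k$ of $F_k$, and let
$$\Gamma=V_{w_Q}(b_k,L_k)-V_{w_Q}(b_k).$$
Complete $b_k$ to an admissible tuple whose other root labels avoid the root label of $L_k$. For $P\in U_0$ with $P\ne Q$, choose $\lambda\in\Lambda$ with $P(\lambda)=P$. In the resulting model, consider the labelling that uses $Q$ at the root, $L_k$ on $F_k$, and the true labels elsewhere. Its value is $s_{w,Q}[P]+\lambda\cdot C+\lambda_k\Gamma$. Since $w$ is $\delta$-proper,
$$\lambda_k\Gamma\le G_0(P)-s_{w,Q}[P].$$
Let $P\to Q$. The right side tends to zero, while $\lambda_k$ stays above its reference value minus $\delta$, which is positive. Hence $\Gamma\le0$.

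The family $\{w_Q:w\in\mathcal W,\ Q\in U_0\}$ thus satisfies the hypotheses of the lemma on $F_k$, with $\gamma'$ in place of $\delta$. By induction, its members decompose over one box with common functions $G_1,\dots,G_r$. Adding back $s_{w,Q}$ finishes the proof. $\square$

### 4.3 From Local to Global

**Lemma 4.4.** *If every point of $\mathcal P^{r+1}$ lies in a box over which $w$ has a decomposition, then $w$ has a decomposition over $\mathcal P^{r+1}$.*

**Proof.** We first compare two decompositions $(s_j,G_j)$ and $(s'_j,G'_j)$ over the same box. Let $N_j$ be the set of points where both $G_j$ and $G'_j$ are differentiable. It is nonempty, and when $y_j\in N_j$ the difference $s_j-s_j'$ depends only on $y_j$. These differences sum to zero on $\prod_jN_j$. So whenever $y_j\in N_j$, the $j$th difference equals a fixed $c_j\in\mathcal L$, and $\sum_jc_j=0$.

Now take arbitrary $y_0,\dots,y_j$, and choose each later coordinate $y_l$ in $N_l$. We obtain $\sum_{l\le j}(s_l-s'_l-c_l)=0$. This holds for every $j$, so $s_j-s_j'=c_j$ throughout the box. Conversely, adding fixed affine functions with zero sum turns one decomposition into another.

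It follows that if a box admits a decomposition, then any decomposition over a smaller box extends uniquely to it. The germs of decompositions therefore form a covering space of $\mathcal P^{r+1}$. This set is convex, hence simply connected, so the covering has a global section. In other words, there are maps $s_j:\mathcal P^{r+1}\to\mathcal L$ that form a decomposition near every point.

A locally constant function on a convex set is constant. Hence $s_j(y)$ does not depend on $y_{j+1},\dots,y_r$, and $s_j(y)[y_j]$ is a function $G_j(y_j)$ of $y_j$ alone. This function is locally convex and so convex. An affine function that supports a convex function locally supports it everywhere. $\square$

**Proof that (a) implies (c).** Lemma 4.2, and Lemma 4.3 with $\mathcal W=\{w\}$, give a decomposition of $w$ near every point. Lemma 4.4 makes it global. Doing this for each $e$ and $h$ gives (c). $\square$

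Here are three kinds of mechanism that the theorem allows.

- If $D$ always has full support, we may take $W^e=s(P^t)-s(P^{t-1})$ for any score $s$. With one turn per expert, these are the markets of [5, 6].
- If $D$ depends only on $P^T$, we may pay each expert by a rule from Theorem 2.1 applied to $P^T$. This is the decision version of the group rewards in [1, 3].
- With full support, we may add to an expert's payment a score for any intermediate report that follows her first turn, whoever makes it.

## 5. MARKETS

An expert *passes* at turn $\tau$ if $P^\tau=P^{\tau-1}$. In a market, someone who never trades neither gains nor loses. We use only this property.

**Definition 5.1.** *A pair $(D,S)$ is a* market *if $W^e(\mathbf P)=0$ whenever $e$ passes at all her turns.*

**Theorem 5.1.** *Suppose no expert has two consecutive turns. A pair is a proper market if and only if, for each expert $e$ with first turn $t$,*
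$$W^e(\mathbf P)=s(P^t)-s(P^{t-1})$$
*for a score $s$ that depends only on $e$ and the reports before turn $t$.*

**Proof.** Such a pair is a market and satisfies (c). Conversely, fix the earlier reports $h$ and let $s=s_t$ in (1). For any $Y\in\mathcal P$, the expert passes throughout the record $(h,P^{t-1},Y,\dots,Y)$. Evaluating (1) for this record at $Y$ gives
$$s(P^{t-1})[Y]+\sum_{\tau>t}G_\tau(Y)=0.$$
Convex functions with an affine sum are affine. So $s_\tau=G_\tau$ for $\tau>t$, and these terms sum to $-s(P^{t-1})$. $\square$

Say that an expert *holds a bet on action $i$* at a record if $D_i>0$ there and $S^e_{i,o}$ varies with $o$.

**Corollary 5.1.** *Consider a proper market with no consecutive turns, and an expert with first turn $t$.*

1. *Her expected payment does not depend on any of her reports after the first.*
2. *If she holds a bet on $i$ at one record, then $D_i>0$ at every record that agrees with it through turn $t$. If $D$ is deterministic, all later reports are then ignored by the decision.*
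3. *If her convex function $G$ is strictly convex after a history $h$, then for almost every $P^t$, the decision has full support at every record beginning with $(h,P^t)$.*

**Proof.** By Theorem 5.1, $W^e$ does not depend on reports after turn $t$. This gives part 1. She holds a bet on $i$ exactly when $W^e[X]$ depends on row $i$ of $X$, which gives part 2.

For part 3, suppose some continuation has $D_i=0$. Then $G$ has a subgradient at $P^t$ whose $i$th row equals that of the subgradient of $s(P^{t-1})$. The forecasts with this property form a relatively closed set. No two of them differ only in row $i$, because subgradients $g,g'$ of a strictly convex function at distinct points $Q,Q'$ satisfy $(g-g'):(Q-Q')>0$. By Fubini's theorem, the set has measure zero. $\square$

Part 1 says that a market which pays for second reports cannot be proper, even on the revealing members of $\mathcal I_\eta$. Part 3 extends the need for full support [5, 6] to arbitrary markets and to decision rules that use the whole record.

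**Corollary 5.2.** *Suppose expert $t$ speaks only at turn $t$. If the total $\sum_tW^t(\mathbf P)$ of a proper market depends only on $P^T$, then there is a single score $s$ such that $W^t(\mathbf P)=s(P^t)-s(P^{t-1})$ for all $t$.*

**Proof.** Write the total as $s(P^T)$, and note that $s(P^0)=0$. By Theorem 5.1, letting everyone after turn $t$ pass does not change $W^1,\dots,W^t$. Hence $W^1+\dots+W^t=s(P^t)$, and we take differences, as in [9]. The map $s$ is a score because $s(P^1)=W^1$. $\square$

Together with (2), this identifies the mechanism as a market scoring rule with inverse probability weights, up to the zero-mean terms $c_i$.

Scores for later reports also disappear if we require honesty on non-generic structures.

**Theorem 5.2.** *Suppose expert $t$ speaks only at turn $t$. A pair is proper on every information structure if and only if $W^t(\mathbf P)=s(P^t)$ for each $t$, where the score $s$ depends only on $t$ and the earlier reports.*

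**Proof.** With such payments an expert cannot affect her score $s$, and her honest report maximizes its expectation.

Conversely, apply Theorem 4.1. Fix $t<T$ and a history $h$, and put $H=\sum_{\tau>t}G_\tau$. It suffices to show that $H$ is affine. Take $P$ and $E\neq0$ with $P\pm E\in\mathcal P$, and take $0<\alpha<1$.

We can give a node children with any prescribed labels, by making them unlikely and adding siblings with other labels to restore the mean. So there is a structure in which $h$ identifies a node with equally likely children $a_+$, $a_-$, and $a'$, labelled $P$, $P$, and $P+\alpha E$. Its other children have different labels. The next signal is $\rho=\pm1$, and all later signals are constant.

- Below $a_\pm$, the signal $\rho$ is uniform and leads to the label $P\pm\rho E$.
- Below $a'$, it has probability $(1+\rho\alpha)/2$ and leads to $P+\rho E$.
- Elsewhere it is uninformative.

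If the expert is honest at $a_+$, her successors cannot distinguish $a_+$ from $a_-$. They all report $P$, and she expects $G_t(P)+H(P)$. If she imitates $a'$, they all report the true value $P+\rho E$. Properness therefore requires
$$G_t(P)+H(P)\ge s_t(P+\alpha E)[P]+\tfrac12H(P+E)+\tfrac12H(P-E).$$
As $\alpha\to0$, the first term on the right tends to $G_t(P)$. So the convex function $H$ is midpoint concave, and hence affine. $\square$

## 6. ACTING ON THE FINAL FORECAST

In this section $D$ depends only on $P^T$. The main example is MAX. Given $n\ge2$ and a nonconstant utility $u$ with values in $[0,1]$, it selects an action maximizing $U_i(P^T)=\sum_ou(o)P^T_{i,o}$.

**Theorem 6.1.** *Suppose $D$ depends only on the final report, and each $D_i$ vanishes on some nonempty open set, as it does for MAX. Then $(D,S)$ is proper if and only if, for each expert, $W^e(\mathbf P)$ supports at $P^T$ a convex function determined before her first turn.*

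**Proof.** Sufficiency is a case of (c). For necessity, fix the reports before her first turn $t$. For each $i$, choose a final report $F^i$ at which $D_i=0$ and $G_T$ is differentiable. Row $i$ of
$$\sum_{\tau=t}^{T-1}g_\tau+\nabla G_T(F^i)$$
vanishes for all $P^t,\dots,P^{T-1}$. The sum does not depend on the final report, so it is a constant matrix.

Setting all these reports equal to $Y$ shows that $\sum_{\tau=t}^{T-1}G_\tau$ has the same subgradient at every $Y$. Each of its terms is therefore affine and can be absorbed into $G_T$. $\square$

Under MAX, then, everyone must be paid by a rule from Theorem 2.1 applied to the last report. If the mechanism is also a market without consecutive turns, the records in the proof of Theorem 5.1 show that $W^e=0$ for everyone who speaks before turn $T$. The failure found by Othman and Sandholm [18] thus cannot be repaired by any such market.

We now measure how much randomization helps. Suppose expert $t$ speaks only at turn $t$. A mechanism has *stakes at most $B$* if each payment, and the sum of all payments, always lies in $[-B,B]$.

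*News about action $i$* is a finitely valued random forecast $Y$ that has mean $P^0$ and differs from $P^0$ only in row $i$. Expert $t$'s *reward* $R_t$ for this news is her expected honest payment when she alone learns $Y$, minus her expected honest payment when nobody learns anything.

**Theorem 6.2.** *Suppose each of $T$ experts speaks once, $D$ depends only on the final report, and $D_i\le\epsilon$ on some nonempty open set. If $(D,S)$ is proper with stakes at most $B$, then for all news about action $i$,*
$$\frac1T\sum_{t=1}^TR_t\le B\left(4\epsilon+\frac2T\right).$$

**Proof.** Let $G^t_\tau$ be expert $t$'s convex functions when all earlier reports equal $P^0$, and put
$$J^t_\tau=\mathbb E\,G^t_\tau(Y)-G^t_\tau(P^0).$$
By (1), $R_t=\sum_{\tau\ge t}J^t_\tau$.

Suppose instead that only the last expert learns $Y$. Then the expected payment of each expert $t$ rises by $J^t_T$. The expected total can rise by at most $2B$, so
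$$\sum_tJ^t_T\le2B.\tag{6}$$

Now fix $t<T$ and let $H=\sum_{\tau=t}^{T-1}G^t_\tau$. Choose a forecast $F$ at which $D_i\le\epsilon$ and $G^t_T$ is differentiable. Define
$$f_Y=W^t(P^0,\dots,P^0,Y,\dots,Y,F)-W^t(P^0,\dots,P^0,F),$$
where $Y$ occupies turns $t$ through $T-1$. The terms for the final report cancel. So $f_Y$ is a support of $H$ at $Y$ minus a fixed support of $H$ at $P^0$. It follows that $f_Y[P^0]\le0$ and $\mathbb E f_Y[Y]=\sum_{\tau=t}^{T-1}J^t_\tau$.

Since $Y$ and $P^0$ differ only in row $i$, the definition of $W^t$ gives
$$f_Y[Y]-f_Y[P^0]\le D_i(F)\cdot2B\sum_o|Y_{i,o}-P^0_{i,o}|\le4\epsilon B.$$
Thus $R_t\le4\epsilon B+J^t_T$, and this also holds for $t=T$. Summing and using (6) completes the proof. $\square$

Both terms of the bound can be attained up to constants. Let $n\epsilon\le\frac12$. Let $D$ give every action probability $\epsilon$ and assign the remaining probability according to MAX. The following mechanisms are proper and have stakes at most $B$.

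- For $\epsilon>0$, take the quadratic rule $q_o(p)=2p_o-\|p\|^2$. When action $j$ is taken, pay expert $t$ the amount $\frac{\epsilon B}{2D_j}\big(q_o(P^t_j)-q_o(P^{t-1}_j)\big)$. Then $R_t=\frac{\epsilon B}{2}\,\mathbb E\|Y-P^0\|^2$.
- Pay every expert $Bu(o)/T$. Then $R_t\ge\frac{B}{2T}\big(\mathbb E\max_jU_j(Y)-\max_jU_j(P^0)\big)$.

Suppose the news is useful, meaning that the last difference is positive. For this decision rule, the least stakes that give average reward $R$ are then
$$\Theta\big(R\cdot\min\{T,1/\epsilon\}\big),$$
with constants depending only on $Y$ and $u$.

## 7. DISCUSSION: THE ASSUMPTIONS

Chen and Kash suggested randomized decisions and larger market maker losses as two possible remedies for decision markets. These correspond to the two terms in Theorem 6.2. In that setting, no other proper payment scheme improves on the better of them by more than a factor depending on $Y$ and $u$. A different remedy has to change an assumption.

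### 7.1 Exact Knowledge of the Signals

Condition (R1) cannot be dropped. Take one action and two experts whose signals are exactly independent given the outcome. This class satisfies (R2) and (R3). In the spirit of the peer prediction payments of Kong and Schoenebeck [16], pay the second expert $\log P^2_o$ and the first $\log P^1_o-\log P^2_o$.

If the second expert updates any first report by Bayes' rule, the first expert's payment equals
$$\log\sum_{o'}P^1_{o'}\Pr(z_2\mid o')-\log\Pr(z_2\mid o).$$
This is a logarithmic score for predicting $z_2$, plus a term she cannot affect. So honesty is an equilibrium. Yet $W^1(P^1,Y)[Y]$ is strictly concave in $Y$, whereas (c) would make it convex. By Theorem 4.1, this mechanism fails somewhere in $\mathcal I_\eta$ for every $\eta>0$.

The theorem does not say how large the gain from lying must be.

**Open Problem 1.** *If payments are bounded and honesty is an approximate equilibrium on every revealing structure, must the expected payments be close to the form (1)?*

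### 7.2 Other Forms of Communication

Our experts announce only forecasts, and everyone hears them. We do not cover mechanisms that also ask about the information structure, or that hide some reports. We also ask only that honesty be an equilibrium, and make no claim that it is the only one.

**Open Problem 2.** *What replaces Theorem 4.1 when each expert sees only a prescribed subset of the earlier reports?*

## 8. CONCLUSION

We characterized the mechanisms that elicit honest public forecasts from a sequence of forward-looking experts, across generic information structures and for arbitrary decision rules. Each expert's expected payment is a sum of proper scores whose convex functions are settled before she first speaks. The decision rule enters through one constraint: the subgradients must sum to zero on the actions it excludes. Requiring honesty on any rich class of structures already forces this form.

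The characterization reduces questions about all such mechanisms to questions about convex functions. It shows that market scoring rules follow from incentives and two accounting conditions. It also shows that a decision maker who always takes the best action according to the final forecast must pay every expert on that forecast.
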